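\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LE}{\overline{\mathbb{E}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sign}{\operatorname{sign}}

\title{Active Classification in $d$ Dimensions Needs Exactly $d$-Point Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparison feedback is a standard way to lower the cost of active classification.
For linear classifiers, labels and \textit{uncertainty comparisons} determine the classes of $n$ points with $\bigO(\log n)$ queries in the plane, but $\Omega(n)$ queries are needed in three dimensions.
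One may hope to repair this by designing a better pairwise question.
We prove that this is impossible, and we determine how many data points a useful question must involve.
In $\R^d$, \textit{every} oracle that receives at most $d-1$ data points and has finitely many answers needs linearly many queries on some pool.
The oracle may be an arbitrary function of the points and the target classifier.
In contrast, a simple $d$-point extension of the uncertainty comparison labels every pool with $\bigO_d(\log n)$ queries.
We also prove that, from dimension three on, no finite-valued question about the class probabilities of a bounded number of points avoids the linear lower bound.
As a consequence, we obtain the exact arity in the gadget problem of Kane, Lovett and Moran.
\end{abstract}

\section{Introduction}
An active learner chooses its questions in the hope of needing exponentially less feedback than a passive learner.
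With explicit labels alone, this hope fails already for linear classifiers in the plane \cite{dasgupta}.
Much work has therefore gone into richer questions that an annotator can answer after looking at a few data points.

The best studied of these are pairwise comparisons \cite{klmz,xu}.
Cui and Sato \cite{cui} asked which form of feedback efficiently reveals the classification threshold, and proposed to compare the uncertainties of two points.
Their labeling algorithm touches every point of the pool.
They left as future work both reducing this linear cost and extending their oracle to more than two points.

For linear classifiers, Kane et al.\ \cite{klmz} showed that comparisons give logarithmic query complexity in $\R^2$ and linear query complexity in $\R^3$.
Their hard pool is built for one specific oracle.
It becomes easy if the two compared points may be weighted using knowledge of the whole pool \cite{klm}.
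It thus leaves room for a different notion of uncertainty, a finer rating scale, or some new pairwise question.
Instead of examining such candidates one at a time, we ask:

\begin{center}
\textit{How many data points must a question involve, whatever it asks,\\ to give exponential savings on every pool?}
\end{center}

The answer in $\R^d$ is exactly $d$.
The main difficulty is the lower bound, where the oracle is an arbitrary function and there is no formula against which to design a hard pool.
We treat the oracle as a finite coloring and prove a Ramsey theorem for points and hyperplanes.

Our contributions are as follows.
\begin{itemize}
\item We introduce an \textit{anchored uncertainty comparison} on $d$ points, together with an algorithm that labels any $n$ points in $\R^d$ with $\bigO_d(\log n)$ queries.
\item We prove a linear lower bound for every oracle on at most $d-1$ points. In particular, no pairwise oracle of any kind helps in $\R^3$ in the worst case.
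\item We prove the same bound in $\R^3$ for oracles on any fixed number of points that see those points only through their class probabilities. A successful extension of the uncertainty comparison must therefore use the features as well.
\end{itemize}

\section{Labeling with multi-point comparisons}
This section describes the query model, the oracles and the labeling algorithm.

\subsection{Preliminaries}
The sample space is $\R^d$ with $d\ge2$.
The class-posterior probability is $\eta(x)=1/(1+e^{-f(x)})$ for an unknown affine function $f$, so the Bayes classifier is $h^*=\sign f$.
The choice of the logistic link plays no role.
Given a pool $D$ of $n\geq 2$ points, the learner must find $\sign f(x)$ for every $x\in D$.
Signs take values in $\{-1,0,+1\}$, and $[n]=\{1,\dots,n\}$.

An \textit{oracle of arity $t$} is any function $O(f;x_1,\dots,x_t)$ with values in a finite set.
This is the single-valued case of the enriched query model of Hopkins et al.\ \cite{memory}.
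The oracle is fixed before the pool, and the learner adaptively evaluates it on tuples from $D$.
We assume no continuity, measurability or computability.
Finitely many oracles of arity at most $t$ can be merged into one by reporting all their answers together.
The explicit labeling oracle $\sign f(x)$ is always available.

\subsection{Two kinds of oracles}
\paragraph{Score-based oracles}
We call an oracle \textit{score-based} if its answer is determined by $f$ and the numbers $\eta(x_1),\dots,\eta(x_t)$.
The noise-free positivity and uncertainty comparisons of \cite{cui} are score-based.
So are rankings of $t$ points, comparisons of differences or ratios of confidences, and ratings on any finite scale.

\paragraph{Anchored uncertainty comparison oracle}
Write $\tilde x=(1,x)$ and regard $f$ as a linear form on $\R^{d+1}$.
A \textit{residual} of $x$ at stage $1$ is $\pm\tilde x$.
A residual $z$ passes from stage $s$ to stage $s+1$ by the elimination step
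\begin{equation}\label{eq:pivot}
z\leftarrow z-(z_s/a_s)\,a ,
\end{equation}
where $a$ is a stage-$s$ residual of another data point, called an \textit{anchor}, and $a_s\ne0$.
If $z_s=0$, then $z$ passes unchanged.
The oracle receives two points, their anchors, and one of the finitely many instructions for forming stage-$s$ residuals $z,z'$ from them.
It reports the sign of
\[
\frac{|f(z)|}{|z_s|}-\frac{|f(z')|}{|z'_s|}.
\]
For $s=1$ there are no anchors, and this is the uncertainty comparison of \cite{cui}.
For $s=2$, it asks toward which of two points the confidence changes faster, starting from the anchor and measuring per unit of the first feature.
The answer depends only on the presented points and their class probabilities.

\subsection{Proposed labeling algorithm}
Algorithm \ref{alg} repeatedly takes the most uncertain residual as an anchor and eliminates one coordinate.
This choice keeps $f$ nonnegative on all residuals.
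After $d-1$ stages the residuals lie in a plane, where most of them are nonnegative combinations of the others.

\begin{algorithm}[ht]
\caption{Labeling with anchored uncertainty comparisons}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Pool $D$, sample size $k$.
\WHILE{some point of $D$ is undecided}
\STATE Sample $k$ undecided points uniformly with replacement and query their labels.
\STATE For each sampled $x$, let $z=\tilde x$ if $f(x)\ge0$ and $z=-\tilde x$ otherwise. These vectors form one group.
\FOR{$s=1,\dots,d-1$}
\STATE Split every group into the groups $\{z_s\ge0\}$ and $\{z_s<0\}$.
\STATE In each group with some $z_s\neq0$, find the vector $a$ minimizing $f(z)/|z_s|$ among such vectors, and compare it with each of them. Set $a$ aside as an anchor and apply \eqref{eq:pivot} to the rest of the group.
\ENDFOR
\STATE Decide every $x\in D$ for which $\tilde x$ or $-\tilde x$ lies in the cone generated by the anchors and the remaining residuals.
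\ENDWHILE
\ENSURE The labels of $D$.
\end{algorithmic}
\end{algorithm}

In the \textit{merged variant}, the two groups are reunited after each stage.
It uses larger queries but fewer of them.

\section{Theoretical analysis}
We first bound the query complexity of Algorithm \ref{alg}, then show that its arity cannot be lowered, and finally draw two consequences.

\subsection{Analysis of the labeling algorithm}
\begin{theorem}[Arity $d$ suffices]\label{thm:upper}
With $k=6\cdot2^d$, Algorithm \ref{alg} labels every pool correctly using $\bigO(d\,2^d\log n)$ expected queries, each involving at most $d$ points.
With $k=4d+4$, the merged variant uses $\bigO(d^2\log n)$ expected queries, each involving at most $2d-2$ points.
\end{theorem}
The proof is in Appendix \ref{app:upper}.

\subsection{Analysis of arbitrary oracles}
\begin{theorem}[Arity $d$ is necessary]\label{thm:lower}
Let $O$ be an oracle of arity $t$ on $\R^d$. Suppose that
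\begin{itemize}
\item[(a)] $t\le d-1$, or
\item[(b)] $d\ge3$ and $O$ is score-based.
\end{itemize}
Then for every $n$ there are points $x_1,\dots,x_n$ and affine functions $f_0,\dots,f_n$ with the following properties.
\begin{enumerate}
\item $f_i(x_j)<0$ if $i=j$, and $f_i(x_j)>0$ otherwise.
\item For each $i\in[n]$, the oracle gives the same answer for $f_i$ and $f_0$ on every tuple of these points that avoids $x_i$.
\end{enumerate}
Any algorithm that labels this pool correctly with probability at least $2/3$ for every target makes at least $n/(3t)$ expected queries when the target is $f_0$.
\end{theorem}
The proof is in Appendices \ref{app:lower} and \ref{app:tree}.
The bound does not depend on the number of possible answers.
It holds even when the length of an answer is allowed to grow arbitrarily fast with $n$.

The proof is an induction on the dimension for a stronger statement, in which the oracle sees some points in full and sees only the values of $f$ on further points.
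Each added dimension lets us hide one more point, so that only its value remains visible (Lemma \ref{lem:lift}).
This leaves the plane with one visible point (Lemma \ref{lem:plane}).
There we build a tree of nested convex configurations in which the hidden points can be exchanged with little effect on the answers (Lemma \ref{lem:tree}).
A Ramsey argument on this tree produces the hard pool.

\subsection{Consequences for active learning and point location}
In the next statement, the learner draws unlabeled points from an unknown distribution and may query tuples of the points it has drawn.

\begin{corollary}[Active learning]\label{cor:pac}
Let $\epsilon\le1/4$, and require an output $\hat h$ that satisfies $\Pr_x[\hat h(x)\ne h^*(x)]\le\epsilon$ with probability at least $2/3$.
With anchored comparisons of arity $d$, $\bigO_d(\log(1/\epsilon))$ expected queries suffice for every distribution.
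With any oracle as in Theorem \ref{thm:lower}, some distribution requires $\Omega(1/(t\epsilon))$ queries.
\end{corollary}

Kane, Lovett and Moran \cite[Open problem 1]{klm} call any function $g:(\R^{d+1})^t\to\R^{d+1}$ a \textit{$t$-ary gadget}.
They ask whether a fixed finite set of gadgets allows one to find the signs of an unknown linear form $f$ on any $n$ vectors by a decision tree of logarithmic depth.
The tree may only query $\sign f(g(z_1,\dots,z_t))$, where the $z_i$ are among the given vectors.

\begin{corollary}[Gadgets]\label{cor:gadget}
A finite set of $t$-ary gadgets in $\R^{d+1}$ with this property exists if and only if $t\ge d$.
\end{corollary}
Both corollaries are proved in Appendix \ref{app:cor}.
We do not settle the further question in \cite{klm} of whether gadgets can reach depth $\bigO(d\log n)$.

\section{Related work}
\paragraph{Comparison queries}
The closest work is that of Kane et al.\ \cite{klmz}.
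They prove the conclusion of Theorem \ref{thm:lower} for the ordinary comparison oracle in $\R^3$, and the planar case of Theorem \ref{thm:upper}.
They also show that the inference dimension governs the query complexity of local queries.
In their terms, Theorem \ref{thm:lower} says that this dimension is infinite for every oracle of arity below $d$.
Comparisons do give exponential savings under margin or bit-complexity assumptions \cite{klmz} and under distributional assumptions \cite{power}, so our hard pools are necessarily very ill-conditioned.
Xu et al.\ \cite{xu} and Cui and Sato \cite{cui} study noisy comparisons, whereas our upper bound assumes exact answers.

\paragraph{Point location and unrestricted queries}
Logarithmic bounds are known for comparisons with arbitrary real weights \cite{klm}, synthesized membership queries \cite{point}, and region queries \cite{region}.
These queries let the learner pass information about the entire pool to the annotator, and so they lie outside our model.
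The elimination in Algorithm \ref{alg} is closely related to the vertical decomposition used by Ezra and Sharir \cite{ezra}, and the merged variant is essentially a dual form of their procedure.
The existence of some sufficient finite arity is thus implicit in their work.
Our contribution is the exact arity, and mainly the lower bound.

\paragraph{Ramsey theory}
The lower bound uses minimal idempotents \cite{hs}, Milliken's tree theorem \cite{milliken}, the multidimensional Szemer\'edi theorem \cite{fk}, and the idea behind the shift graphs of Erd\H{o}s and Hajnal \cite{eh}.
For arity one, the configuration in Theorem \ref{thm:lower} is the pattern forbidden by the semi-equations of Chernikov and Mennen \cite{cm}.

\section{Conclusion}
For linear classifiers in $\R^d$, questions with finitely many answers can give exponential savings on every pool exactly when they may involve $d$ data points.
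An anchored version of the uncertainty comparison attains this threshold.
For $d\geq3$, questions about class probabilities alone give no such savings at any arity.
Natural next steps are to make the dependence on $d$ polynomial at arity exactly $d$, and to allow noise in anchored comparisons.

\section*{Broader Impact}
This work is theoretical.
It shows that guarantees for pairwise annotation interfaces in three or more dimensions must rest on assumptions about the data.
It does not suggest that such interfaces perform poorly on typical datasets.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\paragraph{Correctness}
Within a group we have $z_s/a_s\ge0$.
If $z_s\ne0$, the value of $f$ on the new residual in \eqref{eq:pivot} is
\[
|z_s|\left(\frac{f(z)}{|z_s|}-\frac{f(a)}{|a_s|}\right)\ge0,
\]
and the comparison of $z$ with $a$ tells whether it is zero.
Hence $f$ is nonnegative, with known sign, on every anchor and residual.
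This determines its sign on every vector of the cone they generate.

\paragraph{Arity}
At stage $s$, the vectors of a group share at most $s-1$ earlier anchors.
A comparison therefore involves at most $s+1\le d$ points.
In the merged variant there are at most $2(s-1)$ earlier anchors, which gives at most $2d-2$ points.

\paragraph{Number of queries}
We use the leave-one-out argument of \cite{klmz}.
The final residuals lie in a plane.
Among any five vectors in a plane, one is in the cone of the others: if they have distinct directions, two consecutive angular gaps sum to less than $\pi$.
So the cone of each final group is generated by at most four of its members.

Run one round on $k+1$ independent samples, breaking ties and selecting these generators by independent random priorities.
Call a sample \textit{essential} if it becomes an anchor or a selected generator.
There are at most $(2^d-2)+4\cdot2^{d-1}$ essential samples, or $2(d-1)+4$ in the merged variant.
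In both cases this is at most $k/2$.

Deleting an inessential sample $x$ changes no anchor and no other residual.
By \eqref{eq:pivot}, $\pm\tilde x$ is its final residual plus a nonnegative combination of anchors.
Thus the run on the other $k$ samples decides $x$.
By symmetry, a round decides at least half of the undecided points in expectation.
The probability of needing more than $i$ rounds is at most $n2^{-i}$, and a round makes at most $2dk$ queries. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Reduction to a Ramsey statement}
Let $1\le t\le m$.
A \textit{$(t,m)$-coloring of $\R^e$} is a function $\Psi$ from $\R^e\times(\R^e)^t\times\R^{m-t}$ to a finite set.
For a vector $w$, vectors $x_j$, and an index set $J=\{j_1<\dots<j_m\}$, write
\[
\Psi[w;x_J]=\Psi(w;\ x_{j_1},\dots,x_{j_t};\ w\cdot x_{j_{t+1}},\dots,w\cdot x_{j_m}).
\]
The coloring sees $w$, the first $t$ vectors, and the values of $w$ on the others.
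An \textit{$n$-star} consists of vectors $w_1,\dots,w_n$ and $x_1,\dots,x_n$ such that
\begin{itemize}
\item $w_i\cdot x_i<0$, and $w_i\cdot x_j>0$ for $i\ne j$;
\item the color $\Psi[w_i;x_J]$ is the same for all $i$ and all $m$-sets $J\subseteq[n]\setminus\{i\}$.
\end{itemize}

\begin{lemma}[The plane]\label{lem:plane}
For all $m$ and $n$, every $(1,m)$-coloring of $\R^3$ has an $n$-star in which all $x_j$ have positive first coordinate.
\end{lemma}

\begin{lemma}[Lifting]\label{lem:lift}
Let $t<m$. If every $(t,m)$-coloring of $\R^e$ has an $n$-star, then every $(t+1,m)$-coloring of $\R^{e+1}$ has an $n$-star in which all $x_j$ have first coordinate $1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $n>t+1$, since smaller configurations follow by restriction.
Identify an affine function with its coefficient vector $w$, and a point $x$ with the positive multiples of $\tilde x$.
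Color $(w;x_1,\dots,x_m)$ by the table of the answers of $O$ on all $t$-tuples from these $m$ points, with repetitions allowed.

In case (a), take $m=d-1$. This is a $(d-1,d-1)$-coloring of $\R^{d+1}$.
In case (b), restrict to a coordinate subspace $\R^3$ and to functions that ignore the other coordinates, and take $m=\max(t,2)$.
On vectors with first coordinate $1$, the table is then given by a $(2,m)$-coloring of $\R^4$.
Where these colorings are undefined, extend them arbitrarily.

By Lemma \ref{lem:plane}, followed by $d-2$ applications of Lemma \ref{lem:lift} in case (a) or one application in case (b), there is an $(n+1)$-star.
Discard $x_{n+1}$, and put $f_0=w_{n+1}$ and $f_i=w_i$.
Every tuple avoiding $x_i$ lies in an $m$-set avoiding $x_i$ and $x_{n+1}$, so both properties hold.

With the same random bits, the runs of an algorithm on $f_0$ and $f_i$ agree until a query involves $x_i$.
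Their correct outputs differ, so under $f_0$ such a query occurs with probability at least $1/3$.
Summing over $i$ gives the bound, since a query involves at most $t$ points.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lift}}
We use the following standard facts \cite[Chapters 1--4]{hs}.
For a discrete abelian group $G$, the set $\beta G$ of ultrafilters is a semigroup.
Its addition is defined by
\[
\lim_{z\to p+q}F(z)=\lim_{x\to p}\,\lim_{y\to q}F(x+y)
\]
for finite-valued $F$.
It has minimal right ideals, and every left ideal contains a minimal left ideal.
A minimal left ideal and a minimal right ideal share exactly one idempotent.
Idempotents $p,q$ in the same minimal right ideal satisfy $p+q=q$.
A surjective group homomorphism extends to a surjective homomorphism of these semigroups, which maps minimal left or right ideals onto minimal ones.

\paragraph{Choice of ultrafilters}
Give $\R$ and $\R^e$ the discrete topology.
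The ultrafilters on $\R$ that tend to $+\infty$ form a left ideal.
Fix a minimal left ideal $\mathcal L$ inside it and an element $q\in\mathcal L$.
Fix also a minimal right ideal $\mathcal R$ of $\beta(\R^e)$.

For $v\in\R^e$, let $qv$ be the image of $q$ under $s\mapsto sv$.
Choose an idempotent
\[
p_v\in\mathcal R\cap\bigl(\beta(\R^e)+qv\bigr).
\]
Then
\begin{equation}\label{eq:rightzero}
p_{v'}+p_v=p_v\qquad\text{for all }v,v'.
\end{equation}
Suppose $a=w\cdot v\neq0$.
The image of $p_v$ under $x\mapsto w\cdot x$ is an idempotent.
It lies in the minimal right ideal $w\cdot\mathcal R$ and in the minimal left ideal $\beta\R+aq=a\mathcal L$.
Hence it depends only on $w$ and $a$, and we denote it by $\pi(w,a)$.
It tends to $+\infty$ if $a>0$ and to $-\infty$ if $a<0$.

\paragraph{The induced coloring}
Let $\Psi$ be a $(t+1,m)$-coloring of $\R^{e+1}$.
Given $w,y_0,\dots,y_m\in\R^e$, evaluate $\Psi$ on the vector $(w\cdot(y_0+\dots+y_m),\,w)$ and the $m$ points $(1,-y_0-\dots-y_{s-1})$, $s\in[m]$.
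The first $t+1$ points depend only on $y_0,\dots,y_t$, and the value on the $s$-th point is $w\cdot(y_s+\dots+y_m)$.
The color therefore has the form
\[
F(w;\ y_0,\dots,y_t;\ w\cdot y_{t+1},\dots,w\cdot y_m)
\]
for a finite-valued function $F$.
Define a $(t,m)$-coloring of $\R^e$ by
\[
\Psi'(w;v_1,\dots,v_t;a_{t+1},\dots,a_m)=
\lim_{b_m\to\pi(w,a_m)}\cdots\lim_{b_{t+1}\to\pi(w,a_{t+1})}\ \lim_{y_t\to p_{v_t}}\cdots\lim_{y_1\to p_{v_1}}\lim_{y_0\to p_0}F(w;y;b).
\]
If $w=0$ or some $a_s=0$, assign any color.

\paragraph{Lifting a star}
Let $(w_i),(v_j)$ be an $n$-star for $\Psi'$.
For $g_0,\dots,g_n\in\R^e$, put
\[
\tilde w_i=\bigl(w_i\cdot(g_0+\dots+g_n),\,w_i\bigr),\qquad x_j=(1,-g_0-\dots-g_{j-1}).
\]
Consider the iterated limit $\lim_{g_n\to p_{v_n}}\cdots\lim_{g_1\to p_{v_1}}\lim_{g_0\to p_0}$.

We have $\tilde w_i\cdot x_j=w_i\cdot(g_j+\dots+g_n)$.
By \eqref{eq:rightzero}, the limit of its sign is the sign of $w_i\cdot v_j$.

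Given $J=\{j_1<\dots<j_m\}$, put $j_0=0$, $j_{m+1}=n+1$, and $y_s=\sum_{j_s\le j<j_{s+1}}g_j$.
By \eqref{eq:rightzero}, the limits over the $s$-th block combine into the single limit $y_s\to p_{v_{j_s}}$, where $v_0=0$.
Thus the limit of $\Psi[\tilde w_i;x_J]$ is $\Psi'[w_i;v_J]$.

There are finitely many signs and colors involved, so some choice of $g_0,\dots,g_n$ attains all these limits simultaneously.
This choice gives an $n$-star for $\Psi$. \qed

\subsection{Proof of Lemma \ref{lem:plane}}
Fix a $(1,m)$-coloring $\Psi$ of $\R^3$ with $r$ colors.
The \textit{pattern} of $w$ on a sequence $(x_j)_{j\in I}$ is the list of colors $\Psi[w;x_J]$ over all $m$-sets $J\subseteq I$.
Its \textit{$l$-pattern} is the sublist with $\min J\le l$.
The $l$-pattern depends on each $x_j$ with $j>l$ only through $w\cdot x_j$.

Let $T$ be the complete tree with $H$ levels in which every internal node $\nu$ has one child $\nu(\alpha,\beta)$ for each pair $\alpha<\beta$ in $[B]$.
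Children are ordered lexicographically, which defines the depth-first order.
A node is \textit{below} $\nu$ if it is $\nu$ or a descendant of $\nu$.
The following lemma is proved in Appendix \ref{app:tree}.

\begin{lemma}[Exchanging hidden points]\label{lem:tree}
For all $R,B,H$ and $\varepsilon>0$, one can assign to every leaf $\xi$ of $T$ vectors $x_{\xi,1},\dots,x_{\xi,R}\in\R^3$ with positive first coordinate, and a finitely supported distribution $W_\xi$ on $\R^3$, such that the following hold.
\begin{itemize}
\item[(S)] Let $\xi$ be below $\nu(\alpha,\beta)$ and let $w$ be in the support of $W_{\xi'}$.
If $\xi'$ is below $\nu(\beta,\gamma)$, then $w\cdot x_{\xi,j}>0$ for all $j$.
If $\xi'$ is below $\nu(\gamma,\delta)$ with $\beta<\gamma$, then $w\cdot x_{\xi,j}<0$ for all $j$.
\item[(X)] Let $\alpha<\beta<\gamma$ and $\alpha'<\beta'<\gamma'$.
Let $\lambda,\nu$ be internal nodes with $\nu$ below $\lambda(\beta,\gamma)$, and let $\xi_*$ be a leaf below $\nu(\beta',\gamma')$.
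Let $l\in I\subseteq[R]$, and let $(\xi_j)_{j\in I}$ and $(\xi'_j)_{j\in I}$ be leaves such that
\begin{itemize}
\item $\xi_j$ precedes $\lambda$ in depth-first order for $j<l$, and is below $\lambda(\alpha,\beta)$ for $j\ge l$;
\item $\xi'_j=\xi_j$ for $j\le l$, and $\xi'_j$ is below $\nu(\alpha',\beta')$ for $j>l$.
\end{itemize}
Then, for $w\sim W_{\xi_*}$, the laws of the $l$-patterns of $w$ on $(x_{\xi_j,j})_{j\in I}$ and on $(x_{\xi'_j,j})_{j\in I}$ are within total variation distance $\varepsilon$.
\end{itemize}
\end{lemma}

\paragraph{Parameters}
Let $K=rn$ and $R_K=m$.
By Ramsey's theorem, choose $R_{k-1}$ so that every $r$-coloring of the $m$-subsets of an $R_{k-1}$-set has a monochromatic set of size $R_k+1$.
Put
\[
R=R_0,\qquad \vartheta=1/(r2^{R+1}),\qquad\varepsilon=\vartheta^K/2 .
\]
We apply Lemma \ref{lem:tree} with $B$ large and then $H$ large, as specified below.

\paragraph{Caterpillars}
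A \textit{strong subtree} $A$ of $T$ is a rooted subset whose levels lie within levels of $T$, and in which every node outside the last level has exactly one successor below each of its children in $T$.
The successors are thus labeled by the same \textit{directions} $(\alpha,\beta)$.
Milliken's theorem \cite{milliken}, in the finite form of \cite[Corollary 8]{dkt}, states the following.
Given $B$, two heights $i\le i'$, and a number of colors, if $H$ is large enough, then every coloring of the strong subtrees of height $i$ is constant within some strong subtree of height $i'$.

A \textit{type} is a pair $(I,l)$ with $I\subseteq[R]$ and $l\in I\cup\{0\}$.
Order $I\cup\{*\}$ by inserting $*$ directly after $l$, or first if $l=0$.
A \textit{caterpillar} of this type in $A$ has, for each $j\in I\cup\{*\}$, a spine node $\nu_j\in A$ outside the last level, a triple $\alpha_j<\beta_j<\gamma_j$, and a foot on the last level of $A$.
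We require the following.
\begin{itemize}
\item All entries of each triple are smaller than those of the next triple.
\item For $j\in I$, the foot is below $\nu_j(\alpha_j,\beta_j)$, and the next spine node is below $\nu_j(\beta_j,\gamma_j)$.
\item For $j=*$, the foot is below $\nu_*(\beta_*,\gamma_*)$, and the next spine node is below $\nu_*(\alpha_*,\beta_*)$.
\item The path to each foot takes the first direction at the level of every later spine node.
\end{itemize}
Let $\xi_j$ be the leftmost leaf of $T$ below the $j$-th foot.
The \textit{law} of the caterpillar is the law of the pattern of $w\sim W_{\xi_*}$ on $(x_{\xi_j,j})_{j\in I}$.
Deleting positions larger than $l$ gives another caterpillar, whose law is the corresponding marginal.

For each type, partition the possible laws into finitely many classes of total variation diameter at most $\varepsilon$.
The number of classes does not depend on $B$ or $H$.

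A caterpillar extends to a strong subtree of $A$ of height $|I|+2$ that uses its spine levels and the last level.
Within that subtree, it is determined by its type and triples.
Color each strong subtree of height at most $R+2$ by the table of the classes of the caterpillars determined in this way.
Milliken's theorem, applied once for each height, gives a strong subtree $A$ of height $2R+3$ in which the class of a caterpillar depends only on its type and triples.
If $B$ is large, Ramsey's theorem then gives $4(R+1)$ elements of $[B]$ on which the class does not depend on the triples either.
From now on, we use only caterpillars in $A$ with triples from these elements.
They have two properties.
\begin{itemize}
\item[(i)] Caterpillars of the same type have laws within distance $\varepsilon$.
\item[(ii)] Let $l\in I$ have predecessor $l^-$ in $I\cup\{0\}$. There are caterpillars of types $(I,l^-)$ and $(I,l)$ whose $l$-pattern laws are within distance $\varepsilon$.
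\end{itemize}

To prove (ii), place the spine of the first caterpillar on levels $0,\dots,|I|$ of $A$.
Let $\lambda$ be its spine node for $*$, with triple $(\alpha,\beta,\gamma)$.
Choose its feet for $j\in I$ leftmost in $A$.
The second caterpillar uses the same data for $j<l$.
For position $l$, it uses the node $\lambda$, the triple $(\alpha,\beta,\gamma)$, and the $l$-th foot of the first caterpillar.
Its spine node $\nu$ for $*$ is the leftmost node of $A$ below $\lambda(\beta,\gamma)$ on level $|I|+1$.
Its remaining spine nodes lie on the following levels, and its remaining feet are leftmost.
Finally, use its foot for $*$ also as the foot for $*$ of the first caterpillar.
Both are valid caterpillars, and their leaves satisfy the hypotheses of (X). This proves (ii).

\paragraph{Selecting positions}
We construct positions $0=l_0<l_1<\dots<l_K$, colors $c_1,\dots,c_K$, and sets $[R]=S_0\supset\dots\supset S_K$ with $|S_k|=R_k$, $l_k\in S_{k-1}$ and $l_k<\min S_k$.
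Put $I_k=\{l_1,\dots,l_k\}\cup S_k$.
For patterns on $I_k$, let $E_k$ be the event that, for each $i\le k$, every $J$ with $\min J=l_i$ has color $c_i$.
Let $E_k^+$ be the event that, in addition, every $J\subseteq S_k$ has color $c_k$.
We ensure that
\begin{itemize}
\item[$(a_k)$] some caterpillar of type $(I_k,l_k)$ gives $E_k$ probability at least $\vartheta^k$;
\item[$(b_k)$] for $k\ge1$, some caterpillar of type $(I_k,l_{k-1})$ gives $E_k^+$ probability at least $2\vartheta^k$.
\end{itemize}

Statement $(a_0)$ is trivial.
Assume $(a_{k-1})$.
Every pattern has a monochromatic set $S\subseteq S_{k-1}$ of size $R_k+1$.
Hence one such set $S$ and one color $c_k$ occur together with $E_{k-1}$ with probability at least $\vartheta^{k-1}/(r2^R)=2\vartheta^k$.
Set $l_k=\min S$ and $S_k=S\setminus\{l_k\}$.
Deleting the positions in $S_{k-1}\setminus S$ gives $(b_k)$.
The event $E_k$ depends only on the $l_k$-pattern, so (i) and (ii) give $(a_k)$ with a loss of at most $2\varepsilon\le\vartheta^k$.

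\paragraph{The star}
Choose nodes $\nu_1,\dots,\nu_K$ on successive levels of $A$ and successive quadruples $\alpha_k<\beta_k<\gamma_k<\delta_k$, with $\nu_{k+1}$ below $\nu_k(\beta_k,\gamma_k)$.
Let $\xi_k$ and $\xi_k^*$ be the leaves given by the leftmost feet below $\nu_k(\alpha_k,\beta_k)$ and $\nu_k(\gamma_k,\delta_k)$, respectively.
Put $x_k=x_{\xi_k,l_k}$.

Fix $k$.
The leaves $\xi_i$ for $i\ne k$, together with $\xi_k^*$, come from a caterpillar of type $(\{l_i:i\ne k\},l_{k-1})$.
Its triples are $(\alpha_i,\beta_i,\gamma_i)$ for $i\ne k$ and $(\beta_k,\gamma_k,\delta_k)$ for $*$.
By $(b_k)$, deletion of positions, (i), and $2\vartheta^k>\varepsilon$, some $w_k$ in the support of $W_{\xi_k^*}$ satisfies
\[
\Psi[w_k;x_J]=c_{\min(\{k\}\cup J)}\qquad\text{for all $m$-sets }J\subseteq[K]\setminus\{k\}.
\]
Property (S) at the node $\nu_{\min(i,k)}$ gives $w_k\cdot x_i>0$ for $i\ne k$, and $w_k\cdot x_k<0$.
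Since $K=rn$, there are $n$ indices $k$ with the same color $c_k$.
They form an $n$-star. \qed

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
We give a random construction that succeeds with positive probability.
It consists of a geometric part and an independent rounding to integer vectors.
Steps 1 and 2 show that each law in (X) is nearly determined by the approximate size of the hidden values.
Step 3 arranges that the two relevant sizes give nearly the same law.

\subsection{The construction}
\paragraph{Flags}
A \textit{flag} $\phi\in\R^3$ consists of the point $(\phi_1,\phi_2)$ and the line through it with slope $\phi_3$.
Put
\[
p(\phi)=(1,\phi_1,\phi_2),\qquad w(\phi)=(\phi_1\phi_3-\phi_2,\,-\phi_3,\,1).
\]
Flags form a group under $\phi\psi=(\phi_1+\psi_1,\ \phi_2+\psi_2+\phi_3\psi_1,\ \phi_3+\psi_3)$.
Multiplication on either side preserves Lebesgue measure, and $w(\chi\phi)\cdot p(\chi\psi)=w(\phi)\cdot p(\psi)$.

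\paragraph{Geometry}
Each node $\nu$ receives a flag $\phi_\nu$ and a number $V_\nu>0$.
At the root these are $0$ and $1$.
Visit the nodes in depth-first order.
At an internal node $\nu$, do the following with fresh randomness.
\begin{enumerate}
\item Choose a constant $\sigma_\nu>0$ and then a constant $\tau_\nu>0$.
Put $U_\nu=V_\nu e^{\theta-\tau_\nu}$, with $\theta$ uniform on $[0,\sigma_\nu]$.
\item For each $\alpha\in[B]$, draw $q_\alpha$ uniformly from a small disc around $(\sigma_\nu\alpha,-\sigma_\nu^2\alpha^2)$.
Let $\psi_{\alpha\beta}$ be the flag at $q_\beta$ with $w(\psi_{\alpha\beta})\cdot(1,q_\alpha)=U_\nu$.
Put $\phi_{\nu(\alpha,\beta)}=\phi_\nu\psi_{\alpha\beta}$.
\item Choose an integer $k_\nu$ and then a constant $\sigma'_\nu>0$.
Give all children the same number $V=U_\nu e^{\theta'}$, with $\theta'$ uniform on $[0,\sigma'_\nu]$.
\end{enumerate}
At a leaf $\xi$, choose a constant $\sigma_\xi>0$.
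Independently for each $j\in[R]$, put $z_{\xi,j}=e^\theta p(\phi_\xi\chi)$, with $(\theta,\chi)$ uniform on $[0,\sigma_\xi]^4$.
Put also $w_\xi=w(\phi_\xi\chi)$ for one more independent $\chi$.

All constants are deterministic and are chosen in the order in which they appear.
Step 2 specifies the $k_\nu$.
Step 3 specifies the $\tau_\nu$ and allows them to be as large as we wish.
Each $\sigma$ and $\sigma'$ only has to be small in terms of earlier constants, and we state these finitely many requirements as they arise.
Every $U_\nu$ and $V_\nu$ lies between two positive constants.

If the discs are small and $\tau_\nu$ is large, then $\psi_{\alpha\beta}=\bigO(B^2\sigma_\nu)$ and
\begin{equation}\label{eq:gap}
w(\psi_{\beta\gamma})\cdot p(\psi_{\alpha\beta})=U_\nu,\qquad
w(\psi_{\gamma\delta})\cdot p(\psi_{\alpha\beta})\le-\sigma_\nu^2\quad(\beta<\gamma).
\end{equation}
Indeed, at the centers of the discs and with $U_\nu=0$, the second quantity equals $-\sigma_\nu^2(\gamma-\beta)(\delta-\beta)$.
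Small later $\sigma$'s keep all flags below a child as close as we wish to the flag of that child.
Hence $w_{\xi'}\cdot z_{\xi,j}$ has the sign required in (S) and is bounded away from zero.
We also keep all the vectors $w(\phi)$ in the square $Q=[-1,1)^2\times\{1\}$.

\paragraph{Rounding}
Let $N$ be a large integer and $M=(2N^2)!$.
Independently for each $j\in[R]$, draw $\log Y_j$ uniformly from $[M,2M]$ and $b_j$ uniformly from $\{0,\dots,M-1\}^3$.
With coordinatewise floors, define
\[
[z]_j=b_j+M\lfloor Y_jz/M\rfloor,\qquad \hat w=\lfloor Nw\rfloor .
\]
Set $x_{\xi,j}=[z_{\xi,j}]_j$, and let $W_\xi$ be the law of $\hat w_\xi$ given $\phi_\xi$.
As $N\to\infty$, we have $[z]_j/Y_j\to z$ and $\hat w/N\to w$ uniformly.
So for large $N$, the first coordinates are positive and (S) always holds.
We evaluate $\Psi$ only at integers, so no measurability question arises.

The geometry does not depend on $N$.
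We write $\LE$ for the limit of an expectation as $N\to\infty$ along a fixed nonprincipal ultrafilter.
Limiting probabilities are understood in the same way.

\subsection{Verification of (X)}
Fix an instance of (X).
Put $I^+=\{j\in I:j>l\}$ and $X=(x_{\xi_j,j})_{j\in I,\,j\le l}$.
For $w\in Q$ and $s\in\R^{I^+}$, let $G(X,w,s)$ be the indicator vector of the $l$-pattern determined by $\hat w$, $X$ and the hidden values
\[
a_j=(\hat w\cdot b_j\bmod M)+M\lfloor Ne^{s_j}/M\rfloor,\qquad j\in I^+.
\]
We suppress its dependence on $N$ and $b$, and write $|\cdot|$ for the $\ell_1$ norm.

For $w=w_{\xi_*}$, let $s_j(w)=\log(\hat w\cdot x_{\xi_j,j}/N)$, and define $s'(w)$ likewise from the leaves $\xi_j'$.
At $s=s(w)$, the $a_j$ are the true values $\hat w\cdot x_{\xi_j,j}$.
The two laws in (X) are therefore
\[
P=\E_wG(X,w,s(w)),\qquad P'=\E_wG(X,w,s'(w)),
\]
where $\E_w$ averages over $w_{\xi_*}$ given everything else.

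Let $G_k(X,w,s)$ be the Lebesgue average of $G(X,\cdot,\cdot)$ over the cell containing $(w,s)$ in the grid with side $4^{-k}$ in $w$ and side $2^{-k}$ in $s$.
Put $w^\circ=w(\phi_{\lambda(\beta,\gamma)})$ and
\[
Z(u)=G_{k_\lambda}\bigl(X,\ w^\circ,\ (\log(Y_ju))_{j\in I^+}\bigr).
\]

\paragraph{Step 1: the fine digits of hidden values do not matter}
We claim that, with all constants fixed,
\begin{equation}\label{eq:fine}
\lim_{k\to\infty}\LE\,\bigl|P-\E_wG_k(X,w,s(w))\bigr|=0 .
\end{equation}
The same statement and proof apply to $P'$ and $s'$.
In this step, $o(1)$ tends to zero when first $N\to\infty$ and then $k\to\infty$.

Let $\tilde G_k$ be the average of $G$ over the $s$-cell only, and put $\Delta(w)=(G-\tilde G_k)(X,w,s(w))$.
Take two independent copies $w,w'$ of $w_{\xi_*}$ given its flag; they are almost surely distinct.
Condition on them and on everything else except $b_j$ and $z_{\xi_j,j}$ for $j\in I^+$.
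The vectors $x_j=x_{\xi_j,j}$, $j\in I^+$, are then independent, and they have two properties.
\begin{itemize}
\item $\Delta(w)$ depends on them only through the integers $a_j=\hat w\cdot x_j$, because $a_j\equiv\hat w\cdot b_j\pmod M$. Each $a_j$ lies between two positive constant multiples of $NY_j$.
\item Translating $x_j$ by an integer vector of length $\bigO(2^{-k/2}Y_j)$ changes its law by $o(1)$ in total variation. Indeed, this law is obtained by averaging the density of $z_{\xi_j,j}$ over cubes of side $M/Y_j\to0$ and rescaling, and translation is continuous in $L^1$.
\end{itemize}
Choose a coordinate $i\in\{1,2\}$ with $w_i\ne w'_i$.
Draw independent $\kappa_j$ uniformly from $M\Z\cap[0,2^{-k/2}NY_j]$, and put
\[
v_j=\frac{\kappa_j}{N(\hat w_i-\hat w'_i)}\,\bigl(N\mathbf e_i-\hat w'_i\mathbf e_3\bigr).
\]
The denominator divides $M$, so $v_j$ is an integer vector.
It has length $\bigO(2^{-k/2}Y_j)$ and satisfies $\hat w\cdot v_j=\kappa_j$ and $\hat w'\cdot v_j=0$.
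Translation by the $v_j$ thus leaves $\Delta(w')$ unchanged.
Up to $o(1)$, we may therefore replace $\Delta(w)$ in $\E\langle\Delta(w),\Delta(w')\rangle$ by its average over the shifts $a\mapsto a+\kappa$.

That average is $o(1)$.
Apart from a fraction $\bigO(2^{-k/2})$, the range of $a+\kappa$ consists of whole $s$-cells.
On such a cell, each $e^{s_j}$ varies by a factor $1+\bigO(2^{-k})$, and the number of admissible $a_j$ tends to infinity with $N$.
So the uniform average of $G$ over the admissible values in the cell is $\tilde G_k+o(1)$.
Removing the conditioning by bounded convergence gives
\[
\E\|\E_w\Delta(w)\|_2^2=\E\langle\Delta(w),\Delta(w')\rangle=o(1).
\]

It remains to pass from $\tilde G_k$ to $G_k$.
Replacing the density of $w$ by its averages over $w$-cells costs $o(1)$.
On a $w$-cell meeting its support, $s(w)$ varies by $\bigO(4^{-k})$ for large $N$.
Since each $\log Y_j$ is uniform, $s(w)$ stays in a single $s$-cell with limiting probability $1-\bigO(2^{-k})$.
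In that case, $\tilde G_k(X,w,s(w))$ and $G_k(X,w,s(w))$ have the same average over the $w$-cell.
This proves \eqref{eq:fine}.

\paragraph{Step 2: the resolution can be fixed at $\lambda$}
Let $\varepsilon_0>0$ be fixed in advance.
We show that, whatever large values the $\tau$'s take, the other constants can be chosen so that every instance satisfies
\begin{equation}\label{eq:coarse}
\LE|P-Z(U_\lambda)|\le3\varepsilon_0,\qquad\LE|P'-Z(U_\nu)|\le3\varepsilon_0 .
\end{equation}

Let $\mathcal F$ be the geometry generated before the visit to $\lambda$.
It includes $z_{\xi_j,j}$ for $j<l$.
Let $V$ be the number given to the children of $\lambda$.
We first observe that
\begin{equation}\label{eq:density}
\text{given $(\mathcal F,V)$, the pair $(\phi_{\lambda(\alpha,\beta)},\phi_{\lambda(\beta,\gamma)})$ has a density on $\R^6$.}
\end{equation}
Indeed, $(q_\alpha,q_\beta,q_\gamma,U_\lambda)$ has a conditional density.
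Given $q_\beta$ and $q_\gamma$, the slope of $\psi_{\beta\gamma}$ is a nonconstant affine function of $U_\lambda$.
Given all the other variables, the slope of $\psi_{\alpha\beta}$ is a nonconstant affine function of the second coordinate of $q_\alpha$.

Put $p^\circ=p(\phi_{\lambda(\alpha,\beta)})$ and $s^\circ=(\log Y_j)_{j\in I^+}$.
Let $X^\circ$ be $X$ with its last entry replaced by $[p^\circ]_l$.
The law of $(X^\circ,w^\circ,s^\circ)$ is determined before $k_\lambda$ is chosen.
We claim that
\begin{equation}\label{eq:cauchy}
\lim_{k\to\infty}\ \sup_{k'\ge k}\ \LE\,\bigl|(G_{k'}-G_k)(X^\circ,w^\circ,s^\circ)\bigr|=0 .
\end{equation}
Suppose first that $w^\circ$ is replaced by an independent uniform point of $Q$.
Then $(w^\circ,s^\circ)$ is uniform on a union of cells and independent of $(X^\circ,b)$.
For each $N$, the sequence $G_k$ is thus a bounded martingale.
The numbers $\LE\|G_k\|_2^2$ increase to a limit, and orthogonality of increments gives \eqref{eq:cauchy}.
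By \eqref{eq:density}, the true law of $(\mathcal F,p^\circ,w^\circ)$ has a density with respect to this modified law.
The density does not depend on $N$, so truncating it gives \eqref{eq:cauchy} for the true law.
Choose $k_\lambda$ so that the supremum is at most $\varepsilon_0$ for all instances with this $\lambda$.

We next show that small later $\sigma$'s give
\begin{equation}\label{eq:cauchy2}
\LE\,\bigl|(G_k-G_{k_\lambda})(X,w,s(w))\bigr|\le2\varepsilon_0\qquad\text{for all }k\ge k_\lambda .
\end{equation}
Replacing $s_j(w)$ by $\log Y_j+\log(w\cdot z_{\xi_j,j})$ changes its cell with limiting probability zero.
Bounded shifts of the $\log Y_j$ that depend only on the geometry change the joint law by $\bigO(1/M)$.
So we may replace $s(w)$ by $s^\circ$, and drop the factor $e^\theta$ from $z_{\xi_l,l}$.

The only remaining difference from \eqref{eq:cauchy} is that the two flags in \eqref{eq:density} are multiplied on the right by certain flags $g,g'$.
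These are functions of $V$ and fresh randomness, so they are conditionally independent of the two flags given $(\mathcal F,V)$.
They tend to the identity uniformly as the $\sigma$'s strictly below $\lambda$ tend to zero.
By \eqref{eq:density} and continuity of translation in $L^1$, the resulting change in total variation tends to zero.
This bound does not depend on $k$, which proves \eqref{eq:cauchy2}.
The same argument applies to $s'$.

Finally, by \eqref{eq:gap}, small $\sigma$'s strictly below $\lambda$ make $w$ close to $w^\circ$ and $w\cdot z_{\xi_j,j}/U_\lambda$ close to $1$ for $j\in I^+$.
Small $\sigma$'s strictly below $\nu$ make $w\cdot z_{\xi'_j,j}/U_\nu$ close to $1$.
Since $w^\circ$ has a density and the $\log Y_j$ are uniform, small changes rarely cross a cell boundary.
We can thus ensure
\[
\LE|G_{k_\lambda}(X,w,s(w))-Z(U_\lambda)|\le\varepsilon_0,\qquad
\LE|G_{k_\lambda}(X,w,s'(w))-Z(U_\nu)|\le\varepsilon_0 .
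\]
Together with \eqref{eq:fine} and \eqref{eq:cauchy2}, this gives \eqref{eq:coarse}.

\paragraph{Step 3: recurrence between scales}
The multidimensional Szemer\'edi theorem \cite{fk} states that, for $\rho>0$ and $L$ large in terms of $R$ and $\rho$, every subset of $[L]^R$ of density at least $\rho/2$ contains a set $\{v,v+i\mathbf e_1,\dots,v+i\mathbf e_R\}$ with $i\ge1$.
We use the following consequence.
If $\Gamma_1,\dots,\Gamma_R$ are commuting measure-preserving maps of a probability space and $\Pr[E]\ge\rho$, then some $i\in[L]$ satisfies
\begin{equation}\label{eq:fk}
\Pr\bigl[E\cap\Gamma_1^{-i}E\cap\dots\cap\Gamma_R^{-i}E\bigr]\ge\frac{\rho}{2L^{R+1}} .
\end{equation}
Indeed, with probability at least $\rho/2$, the set of $v\in[L]^R$ with $\Gamma_1^{v_1}\cdots\Gamma_R^{v_R}\omega\in E$ has density at least $\rho/2$.
A union bound over $v$ and $i$ gives \eqref{eq:fk}.

Let $\mu$ be an internal node with parent $\mu^-$.
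Consider the functions $Z$ of all instances in which $\mu$ is below $\lambda(\beta,\gamma)$.
They are all determined before $\mu$ is visited, because the leaves $\xi_j$ with $j\le l$ precede $\lambda(\beta,\gamma)$.
Let $\mathcal E_\mu$ be the event that all these functions satisfy
\[
|Z(e^{-\tau_\mu}U_{\mu^-})-Z(U_{\mu^-})|\le\varepsilon/H .
\]
We choose the $\tau_\mu$ so that $\bigcap_\mu\mathcal E_\mu$ has limiting probability at least some $\rho_*>0$ depending only on $r,m,R,B,H,\varepsilon$.
At the root, any large $\tau$ will do.

Suppose that the intersection of the earlier events has such a lower bound.
Partition it so that, on each part, every relevant vector $Z(U_{\mu^-})$ varies by at most $\varepsilon/H$.
The number of parts is bounded in terms of $r,m,R,B,H,\varepsilon$.
Let $E$ be a most likely part.

Fix any sufficiently large $\tau$.
Let $\Gamma_l$ subtract $\tau$ from $\log Y_j$ for every $j>l$, cyclically on $[M,2M]$, and leave all other randomness unchanged.
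These maps commute and preserve measure.
For an instance with position $l$, the map $\Gamma_l$ does not change $X$.
So, outside a wrap-around event of limiting probability zero, evaluating $Z(U_{\mu^-})$ at $\Gamma_l^i\omega$ is the same as evaluating $Z(e^{-i\tau}U_{\mu^-})$ at $\omega$.
Apply \eqref{eq:fk}, take the value of $i$ selected by the ultrafilter on $N$, and set $\tau_\mu=i\tau$.
Then $E\cap\mathcal E_\mu$ has limiting probability bounded below as required.

\paragraph{Conclusion}
The number $\rho_*$ is known before any constant of the construction is chosen, and so is the number of instances.
The ratio of $U_\mu$ to $e^{-\tau_\mu}U_{\mu^-}$ lies between $1$ and $e^{\sigma_\mu+\sigma'_{\mu^-}}$.
Hence $Z(U_\mu)=Z(e^{-\tau_\mu}U_{\mu^-})$ except with probability at most $R\,2^{k_\lambda}(\sigma_\mu+\sigma'_{\mu^-})$.
Both $\sigma_\mu$ and $\sigma'_{\mu^-}$ are chosen after $k_\lambda$, so we can make the total probability of these exceptions less than $\rho_*/3$.

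By \eqref{eq:coarse} and Markov's inequality, a small $\varepsilon_0$ ensures that
\[
|P-Z(U_\lambda)|+|P'-Z(U_\nu)|\le\varepsilon
\]
holds in all instances, except with limiting probability less than $\rho_*/3$.

For some large $N$, there is therefore an outcome that satisfies (S), lies in every $\mathcal E_\mu$, and avoids all exceptions.
Summing along the path from $\lambda$ to $\nu$ gives $|Z(U_\lambda)-Z(U_\nu)|\le\varepsilon$.
Thus $|P-P'|\le2\varepsilon$ in every instance, which is (X). \qed

\section{Proofs of Corollaries \ref{cor:pac} and \ref{cor:gadget}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:pac}]
Draw $\bigO((d/\epsilon)\log(1/\epsilon))$ points, label them by Algorithm \ref{alg}, and output a consistent linear classifier.
The error bound is the standard VC bound \cite{behw}, and the query bound follows from Theorem \ref{thm:upper}.

For the lower bound, use the uniform distribution on the pool of Theorem \ref{thm:lower} with $n=\lfloor1/(2\epsilon)\rfloor$.
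Error at most $\epsilon$ then requires all $n$ labels to be correct.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gadget}]
On vectors with first coordinate $1$, a finite set of $t$-ary gadgets defines an oracle of arity $t$.
Theorem \ref{thm:lower} therefore excludes $t<d$.

Conversely, the proof of Theorem \ref{thm:upper} applies to arbitrary vectors in $\R^{d+1}$.
Since $f$ is nonnegative on residuals, each comparison asks for the sign of $f(z/|z_s|-z'/|z_s'|)$.
These queries and the label queries come from finitely many $d$-ary gadgets.

It remains to remove the randomness.
There are $\bigO_d(n^d)$ possible linear queries, and their signs take $n^{\bigO_d(1)}$ joint values as $f$ varies.
For each joint value, the algorithm needs more than $i$ rounds with probability at most $n2^{-i}$.
By a union bound, one fixed choice of the randomness finishes within $\bigO_d(\log n)$ rounds for every $f$.
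\end{proof}

\end{document}
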